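\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand*{\vec}{\boldsymbol}
\newcommand{\node}{\mathfrak n}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Lb}{\Lambda_{\mathrm b}}
\newcommand{\dx}{\,\mathrm dx}
\newcommand{\dy}{\,\mathrm dy}

\title[Sharp Schwarz bounds for beam network sheets]{Sharp bounds for Schwarz preconditioning of beam network sheets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
G\"ortz, Hauck, M{\aa}lqvist, Rupp, and Swoboda precondition Timoshenko beam networks by a two-level Schwarz method with a trilinear coarse space, and they bound the condition number $\kappa$ independently of the coarse mesh size~$H$. For a sheet of side length $L$, in units of the microscale, their bound is of order $L^2$. We determine every eigenvalue of the preconditioned operator up to constants. The result holds for linear elements on any locally dense, connected, and nondegenerate sheet that is clamped along one side and has uniformly bounded and positive coefficients. In the stationary case, $\kappa$ has the exact order $\min\{H^2,(L/H)^4\}$. The exponent $2$ can thus be lowered to $4/3$, and every such sheet attains this exponent when $H$ is of order $L^{2/3}$. We obtain the corresponding law for implicit time steps. On sufficiently large periodic sheets with large $\kappa$, we show that the conjugate gradient method needs of order $\sqrt\kappa$ iterations in the worst case. Finally, a ribbed sheet gives the sharp dependence of the stationary bound on the slenderness of the beams.
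\end{abstract}

\maketitle

\section{Introduction}

Paper, expanded metal, and many other engineering materials are thin sheets assembled from slender members. Describing each member as a Timoshenko beam and each contact as a rigid joint gives a spatial network model, which may have millions of unknowns even for a small specimen. The cost of a simulation then depends mainly on the preconditioner.

G\"ortz, Hellman, and M{\aa}lqvist \cite{GHM} introduced a two-level additive Schwarz method for spatial networks. Its coarse space and its subdomains come from a Cartesian mesh of size $H$ laid over the network. The method was applied to a hybridized discretization of Timoshenko networks in \cite{HMR}. G\"ortz, Hauck, M{\aa}lqvist, Rupp, and Swoboda \cite{GHMRS} treat conforming elements, for both stationary problems and implicit time steps, and prove a condition number bound that does not depend on $H$. A variant with algebraic partitions is announced in \cite{Waves}. All these analyses compare the system matrix with a graph Laplacian.

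For beams, the constants in this comparison are not local. In \cite[Lem.~2.1]{GHMRS} they contain the Friedrichs constant of the whole network. If the sheet has side length $L$ and the beams have thickness $t$, that lemma, applied with $L$ as the unit of length, leads to a condition number bound of order $(L/t)^2$. For a sheet of paper this is a large number. The bound leaves open whether the method or only its analysis deteriorates as the specimen grows.

There is a reason to suspect the method. A sheet bends like a plate, and low-order elements for beams and plates lock \cite{Arnold,SBS}. It is well known that subspace correction methods for thin structures must be designed with this in mind, and robust methods for continuum models are developed, e.g., in \cite{OX,Schoeberl,Lee}. Lower bounds for two-level Schwarz methods were proved by Brenner \cite{Brenner}, where the loss is caused by small overlap. We are not aware of matching upper and lower bounds for the loss caused by a locking coarse space on a network.

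This article provides such bounds for the preconditioner of \cite{GHMRS}. We measure lengths in units of the microscale, so that the sheet is at most one unit thick. Under the local conditions of Assumption~\ref{ass:sheet}, the $j$th smallest eigenvalue of the preconditioned operator satisfies
\begin{equation}\label{eq:intro}
 \lambda_j\asymp\min\big\{1,\;H^{-2}+j^2(H/L)^4+\alpha H^4\big\}.
\end{equation}
Here $\alpha=0$ for the stationary problem, and $\alpha=(\theta\tau^2)^{-1}$ for a step of size $\tau$ of the $\theta$-scheme. The stationary condition number is therefore of order $\min\{H^2,(L/H)^4\}$. This improves the bound $L^2$ to $L^{4/3}$. It also shows that the condition number stays bounded for growing $L$ only if $H$ is comparable to the microscale or to the whole specimen. For slender beams, the bound $t^{-2}L^2$ improves to $t^{-2}L^{4/3}$, and we construct a network that attains it. For sufficiently large periodic sheets we also show that a large condition number is not due to a few outlying eigenvalues, so it does slow down the conjugate gradient method.

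Several tools are borrowed. Gluing local rigid motions is a standard device in dimension reduction; see \cite{FJM} for plates and \cite{BG} for rod structures. The abstract Schwarz theory is taken from \cite{TW}, Fourier analysis of two-level methods goes back to \cite{Brandt}, and the choice of a worst initial error follows Greenbaum \cite{Greenbaum}.

\subsection*{Outline}
Section~\ref{sec:model} describes the networks and the preconditioner, and Section~\ref{sec:plate} associates a plate with each network. The estimate \eqref{eq:intro} is proved in Section~\ref{sec:spectrum}. Section~\ref{sec:cg} concerns the conjugate gradient method, and Section~\ref{sec:slender} contains the example with slender beams. Section~\ref{sec:conclusion} closes with some open questions.

\section{Timoshenko beam sheets}\label{sec:model}

We recall the discrete problems and the preconditioner of \cite{GHMRS} in the geometry of a sheet.

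\subsection{Model problems}
Let $L\in\mathbb N$ and $\omega\coloneqq[0,L]^2$. We consider a finite graph with straight edges in $\omega\times[0,1]$ and denote the union of its edges by $\Sigma$. The edges are the finite elements, so a beam may consist of many edges. We write $x=(y,z)$ with $y\in\omega$, and say that $x$ lies \emph{over} a set $X\subset\omega$ if $y\in X$. The part of $\Sigma$ over $X$ is $\Sigma_X$. The set of points of $\omega$ within maximum-norm distance $k$ of $X$ is $X^{(k)}$. A \emph{cell} is a closed unit square $Q\subset\omega$ with integer corners.

Let $V$ be the space of continuous, edgewise linear pairs $v=(\vec u,\vec r)\colon\Sigma\to\mathbb R^3\times\mathbb R^3$ that vanish at the Dirichlet nodes, and let $I_h$ denote nodal interpolation. With the unit tangent $\vec i$ and the derivative $\partial$ in its direction, the symmetric stiffness and mass forms are given by
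\begin{align*}
 a(v,v)&\coloneqq\int_\Sigma \vec B(\partial\vec u+\vec i\times\vec r)\cdot(\partial\vec u+\vec i\times\vec r)+\vec C\partial\vec r\cdot\partial\vec r\dx,\\
 m(v,v)&\coloneqq\int_\Sigma c|\vec u|^2+\vec D\vec r\cdot\vec r\dx .
\end{align*}
For $\alpha\ge0$ we set $a^*\coloneqq a+\alpha m$. The stationary problem has $\alpha=0$. An implicit step of the $\theta$-scheme involves $m+\theta\tau^2a$, which is a multiple of $a^*$ with $\alpha=(\theta\tau^2)^{-1}$. The norms induced by $a$ and $a^*$ are $\|\cdot\|_a$ and $\|\cdot\|_*$, and those of $L^2(\Sigma)$ and $L^2(\omega)$ are $\|\cdot\|_\Sigma$ and $\|\cdot\|$.

\begin{assumption}[Sheet assumptions]\label{ass:sheet}
All edges have length at most one, and the following holds for some $K\ge1$:
\begin{enumerate}
\item (homogeneity) for every cell $Q$, the length of $\Sigma_Q$ lies in $[K^{-1},K]$;
\item (connectivity) any two points of $\Sigma$ over equal or touching cells are joined by a path in $\Sigma$ of length at most $K$;
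\item (clamping) all Dirichlet nodes satisfy $y_1=0$, and there is one over every cell that touches this side;
\item (nondegeneracy) either there are four nodes over every cell that span a tetrahedron of volume at least $K^{-1}$, or the sheet is \emph{flat}, meaning that $\Sigma\subset\{z=0\}$ and there are three nodes over every cell that span a triangle of area at least $K^{-1}$;
\item (coefficients) the number $c$ and the eigenvalues of the symmetric matrices $\vec B,\vec C,\vec D$ lie in $[K^{-1},K]$.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. The constants hidden in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $K$. In particular, they are unaffected by subdividing the edges.

\begin{remark}[Comparison of assumptions]
Suppose that \cite[Ass.~4.3]{GHMRS} holds with length scale $R_0$, either in the plane or in a slab whose thickness is a sufficiently large fixed multiple of $R_0$. Take such a multiple as the unit of length. Then every box of side $2R_0$ contains a node, and nearby nodes belong to a connected subgraph with a bounded number of edges. This gives (1), (2), and (4). Condition (3) replaces the boundary density condition of \cite{GHMRS}.
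\end{remark}

\subsection{Subspace decomposition preconditioner}
Let $H\in\mathbb N$ divide $L$, and split $\omega$ into coarse squares of side $H$. Let $\varphi_i$, $i\ge1$, be the bilinear hat functions, $\omega_i$ their supports, and $\mathcal S_H$ the space of continuous, piecewise bilinear functions that vanish for $y_1=0$. As in the experiments of \cite{GHMRS}, the trilinear mesh has one element across the thickness. The subspaces are
\begin{align*}
 V_0&\coloneqq\{I_h(F^0+zF^1): F^0,F^1\in\mathcal S_H^6\},\\
 V_i&\coloneqq\{v\in V: v\text{ vanishes at all nodes that are not over }\omega_i\},\qquad i\ge1.
\end{align*}
Let $P_i$ be the $a^*$-orthogonal projection onto $V_i$ and $P\coloneqq\sum_{i\ge0}P_i$. We denote the eigenvalues of $P$ by $\lambda_1\le\lambda_2\le\dots\le\lambda_{\max}$ and set $\kappa\coloneqq\lambda_{\max}/\lambda_1$. Indexing the local spaces by the vertices of the three-dimensional mesh would list each of them twice, which changes every eigenvalue by a factor of at most two.

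We use the classical identity (see \cite[Ch.~2]{TW})
\[
 S(v)^2\coloneqq\min\Big\{\sum_{i\ge0}\|v_i\|_*^2: v_i\in V_i,\ \sum_{i\ge0}v_i=v\Big\}=a^*(P^{-1}v,v).
\]
In particular, $S$ is a norm. For a linear functional $f$ on $V$ and a subspace $W\subset V$, let $\|f\|_{W'}$ be the norm of $f|_W$ with respect to $\|\cdot\|_*$. If $v$ is the Riesz representative of $f$, then $\|P_iv\|_*=\|f\|_{V_i'}$. The min--max principle thus gives two criteria:
\begin{itemize}
\item[(I)] if $S(v)^2\le M\|v\|_*^2$ on a subspace of codimension less than $j$, then $\lambda_j\ge M^{-1}$;
\item[(II)] if $\sum_{i\ge0}\|f\|_{V_i'}^2\le\mu\|f\|_{V'}^2$ on a $j$-dimensional space of functionals, then $\lambda_j\le\mu$.
\end{itemize}

\begin{lemma}[Elementary bounds]\label{lem:basic}
We have $1\le\lambda_{\max}\le19$, regardless of the coefficient bounds. Moreover, for all $v=(\vec u,\vec r)\in V$,
\[
 \|v\|_*+S(v)\lesssim N(v)\coloneqq\|\partial v\|_\Sigma+\|\vec r\|_\Sigma+(H^{-1}+\sqrt\alpha)\|v\|_\Sigma .
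\]
\end{lemma}
\begin{proof}
A node lies over at most nine of the $\omega_i$. Given $v_i\in V_i$ for $i\ge1$, at most $18$ of them are therefore nonzero on any edge, and $\|\sum v_i\|_*^2\le18\sum\|v_i\|_*^2$. Hence $P-P_0$ has norm at most $18$. Since $P$ dominates each $P_i$, we also have $\lambda_{\max}\ge1$.

The bound for $\|v\|_*$ is immediate. To bound $S(v)$, take $v_0=0$ and $v_i=I_h(\varphi_iv)$. On an edge, each component of $v_i$ is bounded by the maximum modulus of that component of $v$, and $|\partial v_i|\lesssim|\partial v|+H^{-1}\max|v|$. For linear functions, the maximum modulus is comparable to the root mean square. Summing over the edges gives the claim.
\end{proof}

\section{Reduction to a plate}\label{sec:plate}

To restrict functions on $\omega$ to the network, we use the norm
\[
 \tn{F}^2\coloneqq\sum_Q\|F\|_{L^\infty(Q)}^2,
\]
where the sum runs over all cells. If $F$ is Lipschitz on each cell and derivatives are taken cellwise, then
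\begin{equation}\label{eq:triple}
 \|F\|\le\tn F\lesssim\|F\|+\tn{\nabla F}.
\end{equation}

\subsection{From the network to the plate}
Fix a node $\node_Q$ over each cell $Q$, choosing a Dirichlet node if $Q$ touches the side $y_1=0$. For $v=(\vec u,\vec r)\in V$, we define a rigid motion and a local energy by
\[
 \rho_Q(x)\coloneqq\vec u(\node_Q)+\vec r(\node_Q)\times(x-\node_Q),\qquad
 e_Q^2\coloneqq\int_{\Sigma_{Q^{(2K)}}}|\partial\vec u+\vec i\times\vec r|^2+|\partial\vec r|^2\dx .
\]
Note that $\sum_Qe_Q^2\lesssim\|v\|_a^2$. Writing $\rho_Q(y,0)=(U_Q(y),w_Q(y))\in\mathbb R^2\times\mathbb R$, we have
\begin{equation}\label{eq:rigid}
 \beta_Q\coloneqq\nabla w_Q=(-r_2,r_1)(\node_Q),\qquad \rho_Q(y,z)=(U_Q(y)-z\beta_Q,\,w_Q(y)).
\end{equation}
The matrix $\nabla U_Q$ is skew-symmetric with off-diagonal entries $\pm r_3(\node_Q)$.

Let $\{\psi_Q\}$ be a smooth, nonnegative partition of unity on $\omega$ with uniformly bounded first and second derivatives, such that $\psi_Q$ is supported in $Q^{(1/2)}$. The in-plane displacement $U$ and the deflection $w$ of $v$ are
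\[
 (U,w)\coloneqq\sum_Q\psi_Q\,(U_Q,w_Q).
\]
They depend linearly on $v$ and vanish for $y_1\le1/2$. We write $w[v]$ when the dependence on $v$ matters.

\begin{lemma}[Local rigidity]\label{lem:rigid}
For every cell $Q$,
\begin{gather}
 |\vec u(x)-\rho_Q(x)|+|\vec r(x)-\vec r(\node_Q)|\lesssim e_Q,\qquad x\in\Sigma_{Q^{(2)}},\label{eq:loc1}\\
 \|(U-U_Q,w-w_Q)\|_{W^{2,\infty}(Q^{(1)})}\lesssim e_Q.\label{eq:loc2}
\end{gather}
\end{lemma}
\begin{proof}
Join $\node_Q$ to $x$ by a simple path of length at most $2K$. Integrating $\partial\vec r$ gives $|\vec r-\vec r(\node_Q)|\lesssim e_Q$ along the whole path. We then obtain \eqref{eq:loc1} by integrating
\begin{equation}\label{eq:path}
 \partial(\vec u-\rho_Q)=(\partial\vec u+\vec i\times\vec r)-\vec i\times(\vec r-\vec r(\node_Q)).
\end{equation}
For a cell $Q'\subset Q^{(2)}$, the choice $x=\node_{Q'}$ shows that the affine map $\rho_{Q'}-\rho_Q$ has value and gradient of size $\lesssim e_Q$ at $\node_{Q'}$. On $Q^{(1)}$, the function in \eqref{eq:loc2} equals $\sum_{Q'\subset Q^{(2)}}\psi_{Q'}(\rho_{Q'}-\rho_Q)(\cdot,0)$, and the estimate follows.
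\end{proof}

\subsection{From the plate to the network}
For Lipschitz functions $Y,\beta\colon\omega\to\mathbb R^2$ and $g\colon\omega\to\mathbb R$ that vanish for $y_1=0$, we define
\[
 \Lambda(Y,g,\beta)\coloneqq I_h\big((Y-z\beta,\,g),\,(\beta_2,-\beta_1,0)\big)\in V.
\]
This function lies in $V_0$ if all components of $Y,g,\beta$ lie in $\mathcal S_H$. An edge that meets $\Sigma_Q$ lies over the convex set $Q^{(1)}$, and $I_h$ increases neither the maximum nor the Lipschitz constant on an edge. Consequently,
\begin{equation}\label{eq:lift}
\begin{aligned}
 \|\Lambda(Y,g,\beta)\|_\Sigma&\lesssim\tn Y+\tn g+\tn\beta,\\
 \|\partial\Lambda(Y,g,\beta)\|_\Sigma&\lesssim\tn{\nabla Y}+\tn{\nabla g}+\tn{\nabla\beta}+\tn\beta,
\end{aligned}
\end{equation}
and the rotation part has $L^2(\Sigma)$-norm $\lesssim\tn\beta$. For the pure bending fields $\Lb g\coloneqq\Lambda(0,g,\nabla g)$, the first derivatives cancel in the energy.

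\begin{lemma}[Bending fields]\label{lem:bend}
If $g$ is smooth and $g$ and $\nabla g$ vanish for $y_1=0$, then
\[
 \|\Lb g\|_a+\|w[\Lb g]-g\|\lesssim\tn{\nabla^2g}.
\]
\end{lemma}
\begin{proof}
For affine $g$, the formula defining $\Lb g$ gives a rigid motion, which has no strain and is reproduced by $I_h$. To estimate the strain on $\Sigma_Q$, we may thus subtract from $g$ its first-order Taylor polynomial at a point of $Q$. The field to be interpolated then has $W^{1,\infty}$-norm $\lesssim\|\nabla^2g\|_{L^\infty(Q^{(1)})}$ on $Q^{(1)}\times[0,1]$. This bounds the first term. For the second, note that $w_Q$ is the first-order Taylor polynomial of $g$ at the projection of $\node_Q$ when $v=\Lb g$.
\end{proof}

\begin{lemma}[Plate decomposition]\label{lem:plate}
Let $\alpha\le1$ and $v\in V$, and define $v^\flat$ by
\[
 v=\Lambda(U,0,0)+\Lb w+v^\flat .
\]
Then
\begin{gather}
 \tn{\nabla U}+\tn{\nabla^2w}+N(v^\flat)\lesssim\|v\|_a,\label{eq:plate1}\\
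 \sqrt\alpha\,\big(\tn U+\tn w+\tn{\nabla w}\big)\lesssim\|v\|_*.\label{eq:plate2}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{eq:loc2}, the functions $\nabla^2w$, $\nabla^2U$, and $\operatorname{sym}\nabla U$ have $\tn\cdot$-norm $\lesssim\|v\|_a$. Korn's inequality $\|\nabla U\|\lesssim\|\operatorname{sym}\nabla U\|$ holds on a square clamped along one side, and its constant is invariant under scaling. Together with \eqref{eq:triple}, this bounds $\tn{\nabla U}$.

Let $F$ be the field that is interpolated in $\Lambda(U,w,\nabla w)$, and let $R_Q\coloneqq(\rho_Q,\vec r(\node_Q))$. Then
\[
 v^\flat=(v-R_Q)-I_h(F-R_Q).
\]
By \eqref{eq:loc1} and \eqref{eq:path}, the first term has $H^1(\Sigma_Q)$-norm $\lesssim e_Q$. By \eqref{eq:rigid} and \eqref{eq:loc2}, the $W^{1,\infty}$-norm of $F-R_Q$ on $Q^{(1)}\times[0,1]$ is
\[
 \lesssim e_Q+|r_3(\node_Q)|\lesssim e_Q+\|\nabla U\|_{L^\infty(Q)}.
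\]
Summing the squares gives $\|v^\flat\|_\Sigma+\|\partial v^\flat\|_\Sigma\lesssim\|v\|_a$, which completes \eqref{eq:plate1}.

Finally, $|U|+|w|+|\nabla w|\lesssim|v(\node_Q)|+e_Q$ on $Q$, and \eqref{eq:loc1} gives $|v(\node_Q)|\lesssim|v(x)|+e_Q$ for all $x\in\Sigma_Q$. We square, average over $\Sigma_Q$, and sum to obtain $\tn U+\tn w+\tn{\nabla w}\lesssim\|v\|_\Sigma+\|v\|_a$. This implies \eqref{eq:plate2}.
\end{proof}

\section{Spectrum of the preconditioned operator}\label{sec:spectrum}

We first construct decompositions for criterion (I) and then loads for criterion~(II).

\subsection{Stable decompositions}
For smooth $F$ vanishing for $y_1=0$, let $\Pi F\in\mathcal S_H$ be the Cl\'ement interpolant, whose value at a free vertex is the mean of $F$ over the corresponding $\omega_i$. Let $JF\in\mathcal S_H$ be the nodal interpolant. Then
\begin{equation}\label{eq:interp}
\begin{gathered}
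 \tn{\Pi F}\lesssim\tn F,\qquad \tn{\nabla\Pi F}+H^{-1}\tn{F-\Pi F}\lesssim\tn{\nabla F},\\
 \tn{\nabla^2JF}+H^{-1}\tn{\nabla(F-JF)}+H^{-2}\tn{F-JF}\lesssim\tn{\nabla^2F}.
\end{gathered}
\end{equation}
These estimates are standard in $L^2(\omega)$. They transfer to $\tn\cdot$ by \eqref{eq:triple} and the equivalence of norms for bilinear functions on a cell.

\begin{lemma}[Stable decompositions]\label{lem:stable}
For all $v\in V$,
\begin{align}
 S(v)^2&\lesssim\|v\|_*^2+H^{-4}\|w\|^2,\label{eq:S1}\\
 S(v)^2&\lesssim\big(1+(\alpha H^4)^{-1}\big)\|v\|_*^2\qquad\text{if }\alpha>0,\label{eq:S2}\\
 S(v)^2&\lesssim H^2\|v\|_*^2.\label{eq:S3}
\end{align}
\end{lemma}
\begin{proof}
If $\alpha>1$, then $\|\partial v\|_\Sigma\lesssim\|v\|_a+\|\vec r\|_\Sigma$ gives $N(v)\lesssim\|v\|_*$, and all three estimates follow from Lemma~\ref{lem:basic}. Let $\alpha\le1$ and split $v$ as in Lemma~\ref{lem:plate}. We have $S(v^\flat)\lesssim\|v\|_*$. The in-plane part has no rotation, so \eqref{eq:lift}, \eqref{eq:interp}, and Lemma~\ref{lem:plate} yield
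\begin{align*}
 S(\Lambda(U,0,0))&\lesssim\|\Lambda(\Pi U,0,0)\|_*+N(\Lambda(U-\Pi U,0,0))\\
 &\lesssim\tn{\nabla U}+\sqrt\alpha\,\tn U\lesssim\|v\|_*.
\end{align*}
It remains to decompose $\Lb w$, which we do in two ways.

The first uses only the local spaces. Let $\{\chi_i\}$ be a smooth partition of unity on $\omega$ with $\operatorname{supp}\chi_i\subset\omega_i$ and $|\nabla^k\chi_i|\lesssim H^{-k}$ for $k\le2$. The functions $\Lb(\chi_iw)\in V_i$ sum to $\Lb w$. By Lemma~\ref{lem:bend}, \eqref{eq:lift}, and finite overlap,
\[
 S(\Lb w)\lesssim\tn{\nabla^2w}+H^{-1}\tn{\nabla w}+H^{-2}\tn w+\sqrt\alpha\,\big(\tn w+\tn{\nabla w}\big).
\]
Scaling on each coarse square gives $H^{-1}\|\nabla w\|\lesssim H^{-2}\|w\|+\|\nabla^2w\|$. With \eqref{eq:triple} and Lemma~\ref{lem:plate}, we obtain \eqref{eq:S1}. Then \eqref{eq:S2} follows from \eqref{eq:plate2}.

In view of \eqref{eq:S2}, it suffices to prove \eqref{eq:S3} for $\alpha\le H^{-4}$. Set
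\[
 v_0\coloneqq\Lambda(0,Jw,\Pi\nabla w)\in V_0,\qquad v'\coloneqq\Lb w-v_0=\Lambda(0,w-Jw,\nabla w-\Pi\nabla w).
\]
By \eqref{eq:lift} and \eqref{eq:interp}, $N(v')\lesssim H\tn{\nabla^2w}\lesssim H\|v\|_*$. Moreover, $\|\Lb w\|_*\lesssim\|v\|_*$ by \eqref{eq:lift} and Lemmas~\ref{lem:bend} and~\ref{lem:plate}. Lemma~\ref{lem:basic} now gives
\[
 S(\Lb w)\le\|v_0\|_*+S(v')\le\|\Lb w\|_*+\|v'\|_*+S(v')\lesssim H\|v\|_*.\qedhere
\]
\end{proof}

\subsection{Locking of the coarse space}
The next lemma shows that a coarse function of unit energy can only bend by $O(H^{-1})$ on large scales. The energy sees the coarse function only at the nodes, which need not be aligned with the coarse mesh. This is where the nondegeneracy condition enters.

\begin{lemma}[Locking]\label{lem:lock}
There is $H_*\ge3$, depending only on $K$, such that the following holds for $H\ge H_*$. For every $v\in V_0$ there is $b\in\mathcal S_H$ with
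\[
 \|\partial_1w-b\|+H\|\partial_1b\|\lesssim\|v\|_a,
\]
where $\partial_1$ is the derivative with respect to $y_1$.
\end{lemma}
\begin{proof}
At the nodes we have $u_3=p^0+zp^1$ and $(-r_2,r_1)=b^0+zb^1$, with $p^0,p^1\in\mathcal S_H$ and $b^0,b^1\in\mathcal S_H^2$. For a flat sheet we take $p^1=0$ and $b^1=0$. On a coarse square $T$, consider the polynomial
\[
 G\coloneqq(\nabla b^0,\;b^1,\;\nabla p^0-b^0,\;p^1),\qquad M\coloneqq\|G\|_{L^\infty(T)}.
\]
Inverse estimates give $|\nabla G|\lesssim M/H$ on $T$ and $M\lesssim H^{-1}\|G\|_{L^2(T)}$.

Fix a cell $Q\subset T$, let $y_Q$ be the projection of $\node_Q$, and set $\delta_Q\coloneqq e_Q+M/H$. By nondegeneracy, an affine function that is $O(\delta_Q)$ at all nodes over $Q$ has gradient $O(\delta_Q)$. For a flat sheet, this applies to affine functions of $y$.

On $Q\times[0,1]$, the function $b^0+zb^1$ differs by $O(M/H)$ from
\[
 b^0(y_Q)+\nabla b^0(y_Q)(y-y_Q)+zb^1(y_Q).
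\]
By \eqref{eq:loc1}, this affine function equals $\beta_Q+O(\delta_Q)$ at the nodes over $Q$. Hence
\[
 |\nabla b^0|+|b^1|+|b^0-\beta_Q|\lesssim\delta_Q\qquad\text{on }Q.
\]
It follows that $|\nabla^2p^0|+|\nabla p^1|\lesssim|\nabla G|+|\nabla b^0|\lesssim\delta_Q$ on $Q$. We may therefore linearize $p^0+zp^1$ in the same way, with error $O(\delta_Q)$. At the nodes over $Q$ it equals $w_Q(y)+O(e_Q)$, so
\[
 |\nabla p^0-\beta_Q|+|p^1|\lesssim\delta_Q\qquad\text{on }Q.
\]
Altogether, $|G|\lesssim\delta_Q$ on $Q$. Summing over the $H^2$ cells of $T$ gives
\[
 \|G\|_{L^2(T)}^2\lesssim\sum_{Q\subset T}\delta_Q^2\lesssim\sum_{Q\subset T}e_Q^2+H^{-2}\|G\|_{L^2(T)}^2 .
\]
For $H_*$ large enough, the last term can be absorbed. Both $\|G\|_{L^2(T)}^2$ and $\sum_{Q\subset T}\delta_Q^2$ are then $\lesssim\sum_{Q\subset T}e_Q^2$.

Let $b$ be the first component of $b^0$. By \eqref{eq:loc2}, $|\partial_1w-b|\lesssim\delta_Q$ on $Q$. Since $p^0$ is bilinear on $T$, we have $\partial_1b=-\partial_1(\partial_1p^0-b)$ there, and so $\|\partial_1b\|_{L^2(T)}\lesssim H^{-1}\|G\|_{L^2(T)}$. Summing over $T$ completes the proof.
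\end{proof}

\begin{remark}[Linear independence]\label{rem:indep}
Let $H\ge H_*$, and let $p^0+zp^1$ be trilinear on $T\times[0,1]$, with $p^1=0$ for a flat sheet. Suppose that it vanishes at all nodes over $T$. The argument above, with $b^0$, $b^1$, $w_Q$, and $e_Q$ replaced by zero, gives $G=0$ and hence $p^0=p^1=0$ on $T$. The functions $\varphi_i$ and $z\varphi_i$ (only $\varphi_i$ for a flat sheet) thus remain linearly independent on the nodes.
\end{remark}

We now construct loads to which neither level responds adequately. Fix a nonzero $g_0\in C_c^\infty((0,1)^2)$. For $1\le\ell\le L$, let $\mathcal B_\ell$ be the span of the $\lfloor L/\ell\rfloor^2$ functions $g_0(\cdot/\ell-k)$ with $k\in\{0,\dots,\lfloor L/\ell\rfloor-1\}^2$. Their supports are disjoint, so every $g\in\mathcal B_\ell$ satisfies
\begin{equation}\label{eq:bump}
 \|\partial_1^2g\|\asymp\ell^{-2}\|g\|,\qquad\tn{\nabla^sg}\lesssim\ell^{-s}\|g\|,\quad0\le s\le4 .
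\end{equation}
We associate with $g$ the functional $f_g(v)\coloneqq\int_\omega\partial_1^2g\;w[v]\dy$.

\begin{lemma}[Test loads]\label{lem:loads}
After enlarging $H_*$ if necessary, suppose that $H\ge H_*$, $8H\le\ell\le L$, and $\alpha\ell^4\le1$. Then, for all $g\in\mathcal B_\ell$ with $\|g\|=1$,
\[
 \|f_g\|_{V'}\gtrsim1,\qquad\|f_g\|_{V_0'}^2\lesssim H^{-2},\qquad\sum_{i\ge1}\|f_g\|_{V_i'}^2\lesssim(H/\ell)^4 .
\]
\end{lemma}
\begin{proof}
For $v=\Lb(\partial_1^2g)$, Lemma~\ref{lem:bend}, \eqref{eq:lift}, and \eqref{eq:bump} give
\[
 f_g(v)=\|\partial_1^2g\|^2+O(\ell^{-6}),\qquad\|v\|_*\lesssim\ell^{-4}+\sqrt\alpha\,\ell^{-2}\lesssim\ell^{-4}.
\]
Since $\ell\ge8H_*$, we have $f_g(v)\gtrsim\ell^{-4}$ if $H_*$ is large enough. This proves the first bound.

For $v\in V_0$, take $b$ from Lemma~\ref{lem:lock} and integrate by parts:
\[
 |f_g(v)|=\Big|\int_\omega g\,\partial_1b-\partial_1g\,(\partial_1w-b)\dy\Big|\lesssim(H^{-1}+\ell^{-1})\|v\|_a .
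\]

For $v\in V_i$ with $i\ge1$, the deflection $w$ is supported in the rectangle $\omega_i^{(2)}$, whose width is at most $2H+4<L$. Hence $w$ and $\partial_1w$ vanish on its left or on its right side. Two applications of the one-dimensional Friedrichs inequality and \eqref{eq:plate1} give $\|w\|\lesssim H^2\|v\|_a$. Thus $\|f_g\|_{V_i'}\lesssim H^2\|\partial_1^2g\|_{L^2(\omega_i^{(2)})}$, and the third bound follows by finite overlap.
\end{proof}

\subsection{Eigenvalue bounds}
The two constructions match for every eigenvalue.

\begin{theorem}[Spectrum]\label{thm:main}
Let Assumption~\ref{ass:sheet} hold, let $H\in\mathbb N$ divide $L$, and let $\alpha\ge0$. Then, for $1\le j\le\dim V$,
\[
 \lambda_j\asymp\min\{1,\mu_j\},\qquad\mu_j\coloneqq H^{-2}+j^2(H/L)^4+\alpha H^4,
\]
with constants depending only on $K$.
\end{theorem}
\begin{proof}
Criterion (I), together with \eqref{eq:S2} and \eqref{eq:S3}, gives $\lambda_j\gtrsim\min\{1,\alpha H^4\}$ and $\lambda_j\gtrsim H^{-2}$. For the lower bound it remains to show that $\lambda_j\gtrsim\min\{1,j^2(H/L)^4\}$, and we may assume $\alpha\le1$. By \eqref{eq:S1} and \eqref{eq:plate1}, it suffices to find a subspace of codimension less than $j$ on which
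\[
 \|w\|\lesssim L^2j^{-1}\|\nabla^2w\|.
\]
For $j\le3$, this holds on $V$ by the Friedrichs inequality. For $j\ge4$, split $\omega$ into $k^2$ equal squares, where $k\coloneqq\lfloor\sqrt{(j-1)/3}\rfloor$. Require $w$ to be orthogonal to the affine functions on each of them. These are $3k^2<j$ linear conditions on $v$, and the Bramble--Hilbert lemma gives the estimate.

For the upper bound, set $\ell\coloneqq\min\{L/\lceil\sqrt j\rceil,\alpha^{-1/4}\}$, so that $(H/\ell)^4\le16\mu_j$. If $H<H_*$ or $\ell<8H$, then $\mu_j\gtrsim1$, and Lemma~\ref{lem:basic} suffices. Otherwise Lemma~\ref{lem:loads} applies. The map $g\mapsto f_g$ is then injective on $\mathcal B_\ell$, which has dimension at least~$j$. Criterion (II) gives $\lambda_j\lesssim H^{-2}+(H/\ell)^4\lesssim\mu_j$. Since also $\lambda_j\le19$, the proof is complete.
\end{proof}

\begin{corollary}[Condition number]\label{cor:kappa}
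Under the assumptions of Theorem~\ref{thm:main}, the stationary problem satisfies
\[
 \kappa\asymp\min\{H^2,(L/H)^4\}\le L^{4/3},
\]
and $\kappa\asymp L^{4/3}$ if $H\asymp L^{2/3}$. A step of the $\theta$-scheme with $\theta>0$ satisfies
\[
 \kappa\asymp1+\min\{H^2,(L/H)^4,\theta\tau^2H^{-4}\}\le1+L_\tau^{4/3},\qquad L_\tau\coloneqq\min\{L,(\theta\tau^2)^{1/4}\},
\]
and $\kappa\asymp1+L_\tau^{4/3}$ if $H\asymp1+L_\tau^{2/3}$.
\end{corollary}
\begin{proof}
Take $j=1$, use Lemma~\ref{lem:basic}, and note that $\min\{X,Y\}\le X^{2/3}Y^{1/3}$ for $X,Y>0$.
\end{proof}

\begin{remark}[Choice of the coarse mesh]
With a bounded number of nodes per cell, a local problem has of order $H^2$ unknowns and the coarse problem has of order $(L/H)^2$. Balancing the two gives $H\asymp\sqrt L$, and then the stationary condition number is of order $L$. In the time-dependent case, $\kappa$ is bounded whenever $\sqrt\theta\,\tau\lesssim H^2$. These facts do not contradict the condition number bound of \cite[Thm.~4.4]{GHMRS}, which may depend on $L$. They are also consistent with the results reported there for the $64\times64\times1$ mesh, where $H$ is about $1.4$ times the thickness of the sheet.
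\end{remark}

One might hope to keep $H$ small and to treat the large coarse problem recursively. With trilinear spaces on all levels, this brings back the factor $L^2$. We write $V_i(H)$ to indicate the mesh size.

\begin{corollary}[Multilevel variant]\label{cor:multi}
Let $\alpha=0$, $H\ge H_*$, and $H_l\coloneqq2^lH$ for $0\le l\le q$, where $H_q$ divides $L$ and $8H_q\le L$. In the definition of $P$, replace $V_0$ by the spaces $V_0(H_q)$ and $V_0(H_l)\cap V_i(H_{l+1})$, $0\le l<q$, $i\ge1$. Then
\[
 \kappa\gtrsim\min\{H_q^2,(L/H)^4\}.
\]
In particular, $\kappa\gtrsim L^2$ if $H\le\sqrt L$ and $H_q\asymp L$.
\end{corollary}
\begin{proof}
Use the load of Lemma~\ref{lem:loads} with $\ell=L$. The finest and coarsest levels contribute $\lesssim(H/L)^4+H_q^{-2}$ to the sum in (II). For $v\in V_0(H_l)\cap V_i(H_{l+1})$, the support of $w$ has width at most $8H_l$ in the direction $y_1$. Enclose it in a strip of $\omega$ of width $16H_l$, and take $b$ from Lemma~\ref{lem:lock}. On the part of the strip to the left and right of the support, which is at least half of it, $b$ has $L^2$-norm $\lesssim\|v\|_a$. Since $H_l\|\partial_1b\|\lesssim\|v\|_a$, the one-dimensional Poincar\'e inequality extends this bound to the whole strip. Hence $\|w\|\lesssim H_l\|\partial_1w\|\lesssim H_l\|v\|_a$. By finite overlap, level $l$ contributes $\lesssim H_l^2L^{-4}$, and the sum over $l$ is $\lesssim H_q^{-2}$. The largest eigenvalue is still at least one.
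\end{proof}

\section{Convergence of the conjugate gradient method}\label{sec:cg}

Estimates up to constants do not rule out eigenvalues that gather in a few tight clusters, in which case the conjugate gradient method would still be fast. We exclude this for large periodic sheets.

Consider a locally finite network in $\mathbb R^2\times[0,1]$ whose nodes, edges, and coefficients are invariant under $\mathbb Z^2$. For $L\in\mathbb N$, keep the edges that lie over $[0,L]^2$ and clamp the nodes with $y_1=0$. We call the result a \emph{periodic family} if Assumption~\ref{ass:sheet} holds with the same $K$ for all $L$. The square lattice is an example. We fix $H$ and $\alpha$ and put
\[
 \mu\coloneqq H^{-2}+\alpha H^4 .
\]
If $\mu\le1$ and $L\ge H^{3/2}$, then $\kappa\asymp\mu^{-1}$ by Theorem~\ref{thm:main}.

\begin{lemma}[A spectral band]\label{lem:band}
There are $c_0,c_1,C_1>0$, depending only on $K$ and satisfying $4C_1c_0\le c_1$, with the following property. For a periodic family with $\mu\le c_0$, the distance from any fixed $s\in[C_1\mu,c_1]$ to the spectrum of $P$ tends to zero as $L=nH\to\infty$.
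\end{lemma}
\begin{proof}
We take $c_0\le H_*^{-2}$, so that $H\ge H_*$. In this proof, the constants in $O(n)$ may depend on $H$ and on the periodic network, but not on $n$ or $s$.

\emph{Step 1: symbols.} On the infinite network, the matrix of $a^*$, the sum of the local inverses, and the coarse prolongation have finite range and commute with translations by $H\mathbb Z^2$. Their Fourier symbols $\hat A(\xi)$, $\hat B(\xi)$, and $\hat E(\xi)$ are finite matrices that depend continuously on $\xi\in\mathbb T^2\coloneqq(\mathbb R/2\pi\mathbb Z)^2$. The matrix $\hat B(\xi)$ is positive definite because every node belongs to a subdomain. The matrix $\hat E(\xi)$ is injective by Remark~\ref{rem:indep}. A field without strain on the connected infinite network is a rigid motion. If it is also a Bloch wave with $\xi\ne0$, its constant rotation vanishes, and then so does its constant displacement. Hence $\hat A(\xi)$ is positive definite for $\xi\ne0$. The smallest eigenvalue $\hat\lambda(\xi)$ of
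\[
 \hat P(\xi)\coloneqq\big(\hat B+\hat E(\hat E^*\hat A\hat E)^{-1}\hat E^*\big)(\xi)\,\hat A(\xi)
\]
is therefore real and continuous on the connected set $\mathbb T^2\setminus\{0\}$.

\emph{Step 2: boundary effects.} For $n\ge4$, let $\tilde P$ be the Schwarz operator on the edgewise linear fields that change sign under translation by $L$ in either coordinate direction, with the forms integrated over one period. The discrete Fourier transform splits $\tilde P$ into the blocks $\hat P(\xi)$, where $\xi$ runs through the $n^2$ nonzero points
\[
 \Xi_n\coloneqq\{(2k_1+1,2k_2+1)\pi/n:0\le k_1,k_2<n\}.
\]
Let $Z(s)$ and $\tilde Z(s)$ count the eigenvalues of $P$ and $\tilde P$ that are at most $s>0$. We claim that
\begin{equation}\label{eq:count}
 Z(s)=\tilde Z(s)+O(n).
\end{equation}
Indeed, $P=\mathcal T\mathcal T^*$ for the summation map $\mathcal T\colon\bigoplus_{i\ge0}V_i\to V$. The number of eigenvalues above $s$ is thus the positive index of the quadratic form
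\[
 \Big\|\sum_iv_i\Big\|_*^2-s\sum_i\|v_i\|_*^2
\]
on this direct sum, and likewise for $\tilde P$. Keep only the local spaces and coarse basis functions whose vertex has distance at least $3H$ from $\partial\omega$. They span a subspace of codimension $O(n)$ in both direct sums, on which the two forms agree. The positive indices therefore differ by $O(n)$. So do the dimensions of the spaces on which $P$ and $\tilde P$ act, which proves \eqref{eq:count}.

\emph{Step 3: the range of $\hat\lambda$.} There is a free node over the interior of each coarse square, so $\dim V\ge n^2$. Theorem~\ref{thm:main} with $j=\lceil n^2/2\rceil$ and $j=\lfloor\sqrt\mu\,n^2\rfloor$ provides $c_1$ and $C_1$, depending only on $K$, such that for large $n$
\[
 Z(c_1)\le n^2/2,\qquad Z(C_1\mu)\ge\lfloor\sqrt\mu\,n^2\rfloor .
\]
We decrease $c_0$ so that $4C_1c_0\le c_1$. By \eqref{eq:count}, $\tilde Z(c_1)<n^2$ and $\tilde Z(C_1\mu)>0$ for large $n$. Thus $\hat\lambda$ takes a value above $c_1$ and a value of at most $C_1\mu$. By continuity, it takes every value $s\in[C_1\mu,c_1]$.

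For $0<\eta<s$, the set $\{\xi\ne0:|\hat\lambda(\xi)-s|<\eta\}$ is open and nonempty. For large $n$ it contains a fixed positive fraction of $\Xi_n$. Now \eqref{eq:count} gives $Z(s+\eta)>Z(s-\eta)$ for large $n$, as required.
\end{proof}

\begin{theorem}[Lower bound for the iteration]\label{thm:cg}
Consider a periodic family, and fix $H$ and $\alpha$ with $\mu\le c_0$. For every $k\in\mathbb N$ there is $L_0$, depending on $k$, $H$, $\alpha$, and the family, with the following property. For each $L\ge L_0$ divisible by $H$, there is an initial error $e^{(0)}\ne0$ for which the preconditioned conjugate gradient method satisfies, in exact arithmetic,
\[
 \|e^{(k)}\|_*\ge\tfrac12\exp(-C_2k\sqrt\mu)\,\|e^{(0)}\|_*,
\]
where $C_2$ depends only on $K$.
\end{theorem}
\begin{proof}
Set $\gamma\coloneqq\sqrt{C_1\mu/c_1}\le1/2$. Let $T_k$ be the Chebyshev polynomial of degree $k$ transplanted to $[C_1\mu,c_1]$. Let $s_0<\dots<s_k$ be its extremal points, and let $l_0,\dots,l_k$ be the values at zero of the associated Lagrange polynomials. Both $l_j$ and $T_k(s_j)=\pm1$ alternate in sign, so
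\[
 \sum_j|l_j|=|T_k(0)|\le\Big(\frac{1+\gamma}{1-\gamma}\Big)^k\le e^{3k\gamma}.
\]
For large $L$, Lemma~\ref{lem:band} provides distinct eigenvalues $s_j'$ of $P$ so close to the $s_j$ that the corresponding values $l_j'$ satisfy $\sigma\coloneqq\sum_j|l_j'|\le2e^{3k\gamma}$. With $a^*$-orthonormal eigenvectors $\phi_j$, set $e^{(0)}\coloneqq\sum_j(|l_j'|/\sigma)^{1/2}\phi_j$. This vector has norm one. We have $e^{(k)}=p(P)e^{(0)}$ for a polynomial $p$ of degree at most $k$ with $p(0)=1$. By the Cauchy--Schwarz inequality,
\[
 1=\sum_jl_j'p(s_j')\le\sigma\Big(\sum_j\frac{|l_j'|}{\sigma}\,p(s_j')^2\Big)^{1/2}=\sigma\|e^{(k)}\|_* .
\]
The claim follows with $C_2=3\sqrt{C_1/c_1}$.
\end{proof}

\begin{remark}[Iteration counts]
In the setting of Theorem~\ref{thm:cg}, the classical count of $O(\sqrt\kappa\log(1/\varepsilon))$ iterations for an error reduction by $\varepsilon\le1/4$ is sharp once $L$ is large enough. For the stationary problem, the count thus grows linearly in $H$. For a large time step and $H\asymp(\theta\tau^2)^{1/6}$, it grows like $(\theta\tau^2)^{1/6}$.
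\end{remark}

\section{An example with slender beams}\label{sec:slender}

So far, the slenderness of the beams was part of the constant $K$. To make it explicit, let $\alpha=0$ and replace $\vec C$ by $t^2\vec C$, where $0<t\le1$ is the beam thickness in units of the microscale. We denote the resulting form, its norm, and the condition number by $a_t$, $\|\cdot\|_t$, and $\kappa_t$. The following network shows that the losses due to slenderness and to locking can multiply.

The \emph{ribbed sheet} has the joints $(j,k,0)$ and $(j,k,1)$ for $0\le j,k\le L$. Each plane $y_1=j$ contains a triangulated rib, made of the two chords $z=0$ and $z=1$, the vertical bars, and the diagonals from $(j,k,0)$ to $(j,k+1,1)$. The ribs are connected only by the lines $\Gamma_k\coloneqq[0,L]\times\{k\}\times\{0\}$. All bars between joints are subdivided into edges of length at most $t$, all nodes with $y_1=0$ are clamped, and all coefficients are identities before the scaling by $t^2$. Assumption~\ref{ass:sheet} then holds with an absolute constant $K$.

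\begin{theorem}[Sharp dependence on slenderness]\label{thm:slender}
Let $\alpha=0$ and $0<t\le1$. Every network satisfying Assumption~\ref{ass:sheet} obeys
\[
 \kappa_t\lesssim t^{-2}\min\{H^2,(L/H)^4\}\le t^{-2}L^{4/3}.
\]
For the ribbed sheet with $L\ge8H$, we have $\kappa_t\asymp t^{-2}\min\{H^2,(L/H)^4\}$.
\end{theorem}
\begin{proof}
Since $t^2a\le a_t\le a$, a decomposition that is stable for $a$ is stable for $a_t$ with an additional factor $t^{-2}$. The upper bound follows from Corollary~\ref{cor:kappa} and Lemma~\ref{lem:basic}.

For the ribbed sheet, we apply criterion (II), with dual norms taken with respect to $\|\cdot\|_t$, to
\[
 f(v)\coloneqq\sum_{j,k=0}^Lu_3(j,k,0).
\]
The field $v=\Lb(y_1^2)$ moves each rib rigidly. On the lines $\Gamma_k$, it satisfies $|\partial\vec u+\vec i\times\vec r|\le t$ and $|\partial\vec r|=2$. Hence $\|v\|_t^2\lesssim t^2L^2$, while $f(v)\gtrsim L^4$. This gives
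\[
 \|f\|_{V'}^2\gtrsim t^{-2}L^6 .
\]

Next, let $v\in V_i$ with $i\ge1$. Since $\vec i\cdot(\partial\vec u+\vec i\times\vec r)=\vec i\cdot\partial\vec u$, the squared elongations of all bars sum to $\lesssim\|v\|_t^2$, uniformly in $t$. In a fixed rib, denote $(u_2,u_3)$ at the lower and upper joints by $(X_k,W_k)$ and $(\bar X_k,\bar W_k)$. If $d_k$ is the elongation of the $k$th diagonal, then
\[
 W_{k+1}-W_k=\sqrt2\,d_k-(\bar W_{k+1}-W_{k+1})+X_k-\bar X_{k+1}.
\]
It follows that $W_{k+1}-2W_k+W_{k-1}$ is a fixed linear combination of six nearby elongations. The $W_k$ vanish outside a range of at most $2H+1$ consecutive indices. As $L\ge8H$, there are two further indices on at least one side of this range. Summing twice from that side gives $\sum_{j,k}u_3(j,k,0)^2\lesssim H^4\|v\|_t^2$. Only $O(H^2)$ terms are nonzero, so $\|f\|_{V_i'}^2\lesssim H^6$ and
\[
 \sum_{i\ge1}\|f\|_{V_i'}^2\lesssim L^2H^4 .
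\]

Finally, let $v\in V_0$. On $\Gamma_k$, oriented by increasing $y_1$, the functions $u_3$ and $r_2$ vanish at $y_1=0$ and are linear between multiples of $H$. The third strain component is $\gamma\coloneqq\partial u_3+r_2$, and $\partial r_2=\partial\gamma$ on each coarse interval. An inverse estimate and the Friedrichs inequality give $\|r_2\|_{L^2(\Gamma_k)}\lesssim LH^{-1}\|\gamma\|_{L^2(\Gamma_k)}$. The same bound then holds for $\partial u_3$, so $|u_3|\lesssim L^{3/2}H^{-1}\|\gamma\|_{L^2(\Gamma_k)}$ on $\Gamma_k$. Summing over $j$ and $k$ yields
\[
 \|f\|_{V_0'}^2\lesssim L^6H^{-2}.
\]
The three estimates show that the smallest eigenvalue is $\lesssim t^2\big(H^{-2}+(H/L)^4\big)$, while the largest is at least one.
\end{proof}

\section{Conclusions and future work}\label{sec:conclusion}

For sheets satisfying Assumption~\ref{ass:sheet}, we determined the spectrum of the preconditioned operator of \cite{GHMRS} up to constants. Its stationary condition number bound improves from $L^2$ to $L^{4/3}$, and no smaller exponent holds uniformly in $H$. For slender beams, the sharp worst-case bound is $t^{-2}L^{4/3}$. The small eigenvalues that depend on $L$ come from out-of-plane bending, and the additive multilevel method of Corollary~\ref{cor:multi} does not remove them.

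Theorem~\ref{thm:cg} requires periodicity and does not quantify $L_0$. In particular, we have not shown that of order $L^{2/3}$ iterations are needed at the critical mesh size $H\asymp L^{2/3}$. It would also be useful to find the corresponding laws for algebraic coarse spaces and for small overlap, which our results do not cover.

\end{document}
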